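# A short proof of the primal-dual bounds for online learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the main bounds of Shalev-Shwartz and Singer (2007), with their hypotheses and constants unchanged. The proof raises the newest dual variable continuously. The slope of the dual objective starts at the current loss and falls at no more than unit rate, so each trial gains at least the area under a line. Adding these areas gives the loss bound in a single chain of inequalities. The only tool is calculus in one variable.

**Keywords** Online learning · Mistake bounds · Loss bounds · Dual ascent

## 1 Introduction

An online classifier labels a sequence of instances one at a time, and is judged against the best fixed predictor chosen in hindsight. Guarantees of this kind go back to the analysis of the Perceptron (Novikoff 1962) and were later extended to the quasi-additive family (Grove et al. 2001). Shalev-Shwartz and Singer (2007), henceforth SS, explained them through one mechanism. The learner increases a dual objective, and the total increase cannot exceed the regularized loss of any competitor.

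SS prove two general theorems. Their Theorem 1 expresses this mechanism as a mistake bound in terms of the average dual increase. Their Theorem 3 estimates the increase and gives an explicit bound on the learner's hinge-loss. We prove both. Our main target is Theorem 3, since its proof contains the duality argument of Theorem 1 together with the quantitative work.

The original proof derives the dual problem with slack variables and Lagrange multipliers. It then identifies the predictor with the gradient of a conjugate function, expands that function to second order, and applies Jensen's inequality to a piecewise quadratic function $\mu$. Later analyses (Kakade et al. 2012; Shalev-Shwartz 2012; Orabona et al. 2015) replace the first of these steps by the Fenchel–Young inequality. We also shorten the remaining steps. The idea is to leave the gain of each trial as an integral and to sum over the trials *before* integrating. The function $\mu$ then enters only at the end, as the value of an integral, and its convexity is never needed.

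Section 2 fixes notation and Sect. 3 proves the two facts about the dual that we use. Section 4 treats conservative updates. Section 5, which does not depend on Sect. 4, proves the main loss bound. Section 6 compares the argument with earlier ones, and Sect. 7 states the limits of the simplification. Theorems and corollaries carry the same numbers as in SS.

## 2 Problem setting

Write $(a)_+=\max\{a,0\}$ and $[m]=\{1,\dots,m\}$. Fix constants $C,\gamma>0$ and examples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{+1,-1\}$ for $i\in[m]$. Let $\Omega\subseteq\mathbb R^n$, and let $F:\Omega\to\mathbb R$ satisfy $\min_\Omega F=0$. Neither $\Omega$ nor $F$ has to be convex.

Put $h_i(\boldsymbol\omega)=\gamma-y_i\langle\boldsymbol\omega,\mathbf x_i\rangle$, so that the hinge-loss of $\boldsymbol\omega$ on example $i$ is $(h_i(\boldsymbol\omega))_+$. The cumulative loss and the primal objective are

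$$
L(\boldsymbol\omega)=\sum_{i=1}^m (h_i(\boldsymbol\omega))_+,\qquad \mathcal P(\boldsymbol\omega)=F(\boldsymbol\omega)+C\,L(\boldsymbol\omega).
$$

For every $\boldsymbol\alpha\in\mathbb R^m$, define the dual objective by

$$
\mathcal D(\boldsymbol\alpha)=\gamma\sum_{i=1}^m\alpha_i-G\Big(\sum_{i=1}^m\alpha_iy_i\mathbf x_i\Big),
\qquad
G(\boldsymbol\theta)=\sup_{\boldsymbol\omega\in\Omega}\big(\langle\boldsymbol\omega,\boldsymbol\theta\rangle-F(\boldsymbol\omega)\big). \tag{1}
$$

An algorithm starts from $\boldsymbol\alpha^1=\mathbf 0$. On trial $t$ it takes a vector $\boldsymbol\omega_t$ that attains the supremum in (1) at $\boldsymbol\theta_t=\sum_i\alpha_i^ty_i\mathbf x_i$. As in SS, these suprema are assumed to be attained. The algorithm predicts $\operatorname{sign}\langle\boldsymbol\omega_t,\mathbf x_t\rangle$, observes $y_t$, and chooses $\boldsymbol\alpha^{t+1}\in[0,C]^t\times\{0\}^{m-t}$. Its loss and its gain on this trial are

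$$
\ell_t=(h_t(\boldsymbol\omega_t))_+,\qquad \Delta_t=\mathcal D(\boldsymbol\alpha^{t+1})-\mathcal D(\boldsymbol\alpha^t).
$$

Let $\mathcal E$ be the set of trials with a wrong prediction, and let $M=|\mathcal E|$. For $t\in\mathcal E$ we have $\ell_t=h_t(\boldsymbol\omega_t)\ge\gamma$.

The quantitative results of SS use a curvature hypothesis. We call trial $t$ *smooth* if $G$ is twice differentiable on $\mathbb R^n$ and its Hessian $H$ satisfies

$$
\langle\mathbf x_t,H(\boldsymbol\theta)\mathbf x_t\rangle\le1\quad\text{for all }\boldsymbol\theta\in\mathbb R^n. \tag{2}
$$

## 3 An envelope view of the dual objective

Substituting the definition of $G$ into that of $\mathcal D$ gives

$$
\mathcal D(\boldsymbol\alpha)=\inf_{\boldsymbol\omega\in\Omega}\Big(F(\boldsymbol\omega)+\sum_{i=1}^m\alpha_ih_i(\boldsymbol\omega)\Big), \tag{3}
$$

and $\boldsymbol\omega_t$ attains this infimum at $\boldsymbol\alpha=\boldsymbol\alpha^t$. We use (3) twice, first with the competitor and then with the learner's own vector.

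By (3), $\mathcal D(\mathbf 0)=\min F=0$. Moreover, $ah\le C(h)_+$ for all $a\in[0,C]$ and $h\in\mathbb R$. Hence every competitor $\boldsymbol\omega\in\Omega$ satisfies

$$
\sum_{t=1}^m\Delta_t=\mathcal D(\boldsymbol\alpha^{m+1})\le\mathcal P(\boldsymbol\omega). \tag{4}
$$

This already gives the general mistake bound.

**Theorem 1** *Suppose that $\Delta_t\ge0$ for all $t$ and that $M\ge1$. Let $\lambda=\frac1M\sum_{t\in\mathcal E}\Delta_t$. Then $\lambda M\le\inf_{\boldsymbol\omega\in\Omega}\mathcal P(\boldsymbol\omega)$.*

*Proof* Drop from (4) the terms with $t\notin\mathcal E$. □

To estimate the gains, let $\mathbf e_t$ be the $t$th unit vector of $\mathbb R^m$. Raising the $t$th dual variable by $s$ gains

$$
d_t(s)=\mathcal D(\boldsymbol\alpha^t+s\mathbf e_t)-\mathcal D(\boldsymbol\alpha^t).
$$

**Lemma 1** *If trial $t$ is smooth, then $d_t'(s)\ge h_t(\boldsymbol\omega_t)-s$ for all $s\ge0$.*

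*Proof* Inserting $\boldsymbol\omega_t$ into (3) gives $d_t(s)\le s\,h_t(\boldsymbol\omega_t)$ for every real $s$, with equality at $s=0$. The two sides therefore have the same derivative at $0$, that is, $d_t'(0)=h_t(\boldsymbol\omega_t)$. By (1) and (2),

$$
d_t''(s)=-\langle\mathbf x_t,H(\boldsymbol\theta_t+sy_t\mathbf x_t)\mathbf x_t\rangle\ge-1,
$$

so $d_t'(s)\ge d_t'(0)-s$ for $s\ge0$. □

## 4 Analysis of conservative updates

The conservative update sets $\boldsymbol\alpha^{t+1}=\boldsymbol\alpha^t+C\mathbf e_t$ after a mistake and leaves $\boldsymbol\alpha^t$ unchanged otherwise. On a smooth trial $t\in\mathcal E$, Lemma 1 gives

$$
\Delta_t=d_t(C)\ge\int_0^C(\gamma-s)\,ds=\gamma C-\tfrac12C^2 .
$$

Together with (4), this proves the following.

**Corollary 1** *Suppose that the conservative update is used and every trial in $\mathcal E$ is smooth. Then each mistake gains at least $\gamma C-\frac12C^2$, and $(\gamma C-\frac12C^2)M\le\mathcal P(\boldsymbol\omega)$ for all $\boldsymbol\omega\in\Omega$.*

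*Example 1* (Perceptron) Take $\Omega=\mathbb R^n$, $F(\boldsymbol\omega)=\frac12\|\boldsymbol\omega\|^2$ and $\gamma=1$. Then $G(\boldsymbol\theta)=\frac12\|\boldsymbol\theta\|^2$, so (2) says that $\|\mathbf x_t\|\le1$. The predictor is $\boldsymbol\omega_t=C\sum_{i\in\mathcal E,\,i<t}y_i\mathbf x_i$. This is the Perceptron's vector scaled by $C$, so $M$ is the same for every $C>0$.

**Theorem 2** *Suppose that $\|\mathbf x_t\|\le1$ for all $t$. For any $\boldsymbol\omega\in\mathbb R^n$, with $L=L(\boldsymbol\omega)$, the Perceptron satisfies*

$$
M\le L+\tfrac12\|\boldsymbol\omega\|^2+\tfrac12\sqrt{\|\boldsymbol\omega\|^4+4L\|\boldsymbol\omega\|^2}.
$$

*Proof* We may assume $M>L$. Corollary 1 with $C=(M-L)/M$ gives $(M-L)^2\le M\|\boldsymbol\omega\|^2$. The stated bound is the larger root of the corresponding quadratic equation in $M$. □

## 5 Analysis of aggressive updates

### 5.1 Raising a single dual variable

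The aggressive update is

$$
\boldsymbol\alpha^{t+1}=\boldsymbol\alpha^t+\tau_t\mathbf e_t,\qquad \tau_t=\min\{\ell_t,C\}. \tag{5}
$$

It raises $\alpha_t$ for as long as Lemma 1 guarantees a positive slope and the constraint $\alpha_t\le C$ allows.

The bound of SS is stated through the increasing bijection $\mu$ of $[0,\infty)$ given by $\mu(x)=x^2/(2C)$ for $x\le C$ and $\mu(x)=x-C/2$ for $x\ge C$. After multiplication by $C$, these two expressions are the areas of a triangle and a trapezoid:

$$
C\mu(x)=\int_0^C(x-s)_+\,ds .
$$

**Theorem 3** *Suppose that update (5) is used and every trial is smooth. Then the average loss $\bar\ell=\frac1m\sum_{t=1}^m\ell_t$ satisfies*

$$
\bar\ell\le\mu^{-1}\Big(\frac{L(\boldsymbol\omega)}m+\frac{F(\boldsymbol\omega)}{Cm}\Big)\quad\text{for all }\boldsymbol\omega\in\Omega .
$$

*Proof* If $\ell_t>0$, then $\ell_t=h_t(\boldsymbol\omega_t)$, and Lemma 1 gives

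$$
\Delta_t=d_t(\tau_t)\ge\int_0^{\tau_t}(\ell_t-s)\,ds=\int_0^C(\ell_t-s)_+\,ds. \tag{6}
$$

If $\ell_t=0$, then every term in (6) is zero. A sum of positive parts is at least the positive part of the sum, so (4) and (6) give

$$
\mathcal P(\boldsymbol\omega)\;\ge\;\int_0^C\sum_{t=1}^m(\ell_t-s)_+\,ds\;\ge\;m\int_0^C(\bar\ell-s)_+\,ds\;=\;mC\mu(\bar\ell). \tag{7}
$$

Divide by $mC$ and apply $\mu^{-1}$. □

The other guarantees for this update can be read off (7). Keeping only the trials in $\mathcal E$ in the first integral gives the mistake bound $C\mu(\gamma)M\le\mathcal P(\boldsymbol\omega)$. Dropping the positive part in the second integral gives $mC(\bar\ell-C/2)\le\mathcal P(\boldsymbol\omega)$, which is the following regret bound.

**Corollary 2** *Under the hypotheses of Theorem 3,*

$$
\bar\ell-\frac{L(\boldsymbol\omega)}m\le\frac{F(\boldsymbol\omega)}{Cm}+\frac C2 .
$$

*If $C=\sqrt{2F(\boldsymbol\omega)/m}>0$, the right-hand side equals $\sqrt{2F(\boldsymbol\omega)/m}$.*

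*Example 2* (Equality) Take $F(\boldsymbol\omega)=\frac12\|\boldsymbol\omega\|^2$ on $\mathbb R^m$ and orthonormal instances. Then $\boldsymbol\omega_t$ is orthogonal to $\mathbf x_t$, so $\ell_t=\gamma$ on every trial. For $\tau=\min\{\gamma,C\}$ and $\boldsymbol\omega=\tau\sum_iy_i\mathbf x_i$ we get

$$
\mathcal P(\boldsymbol\omega)=m\big(\tfrac12\tau^2+C(\gamma-\tau)\big)=mC\mu(\gamma).
$$

Thus, for every $m$, $C$ and $\gamma$, equality can hold throughout (7).

### 5.2 Changing several dual variables

SS describe two further schemes. The first maximizes $\mathcal D$ over a set of coordinates in $[t]$ that contains $t$. The second maximizes over coordinate $t$ and then over further coordinates in $[t]$, one at a time. All variables are kept in $[0,C]$.

In both schemes, $\boldsymbol\alpha^t+\tau_t\mathbf e_t$ is a candidate in the first maximization, and no later step decreases $\mathcal D$. Hence $\Delta_t\ge d_t(\tau_t)$, which is all that the lower bound in (6) requires. Theorem 3, the mistake bound and Corollary 2 therefore hold for both schemes.

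## 6 On the connection to previous proofs

The statements, the updates and the use of the dual gain as a measure of progress are due to SS; see also Shalev-Shwartz and Singer (2006).

The shortest earlier route to Theorem 3 that we know starts from the potential argument of Kakade et al. (2012), which also appears as Lemma 1 of Orabona et al. (2015). That argument is stated for strongly convex $F$, but it adapts to hypothesis (2). It combines the Fenchel–Young inequality, the identity $\boldsymbol\omega_t=\nabla G(\boldsymbol\theta_t)$ and a quadratic upper bound on $G$ to obtain

$$
\sum_t\tau_ty_t\langle\mathbf x_t,\boldsymbol\omega-\boldsymbol\omega_t\rangle\le F(\boldsymbol\omega)+\tfrac12\sum_t\tau_t^2 .
$$

One then converts the inner products to losses and finishes as SS do. The three proofs compare as follows.

| Task | SS | Potential argument | This paper |
|---|---|---|---|
| Bound the total gain | Slack variables, Lagrangian, weak duality | Fenchel–Young, then conversion to losses | Insert $\boldsymbol\omega$ into (3) |
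| Bring in the learner's loss | Subgradient argument for $\boldsymbol\omega_t=\nabla G(\boldsymbol\theta_t)$ | The same identity, quoted from convex analysis | Insert $\boldsymbol\omega_t$ into (3) and compare slopes |
| Use the curvature | Taylor expansion, then rewriting through $\mu$ | Quadratic bound, then rewriting through $\mu$ | Bound the slope and leave the integral unevaluated |
| Pass to the average loss | Convexity of $\mu$ and Jensen's inequality | Convexity of $\mu$ and Jensen's inequality | $\sum_t(a_t)_+\ge(\sum_ta_t)_+$ |

Several of our ingredients are borrowed. Formula (3) is the usual Lagrangian dual written without slack variables. Tracking the minimum of a regularized sum underlies the analyses of McMahan (2017) and Chen and Orabona (2023). The comparison of slopes in Lemma 1 is the standard proof of the envelope theorem (Milgrom and Segal 2002).

Raising a dual variable continuously is a standard device in competitive analysis (Buchbinder and Naor 2009). Continuous-time arguments for online learning appear in Karampatziakis and Langford (2011) and Kwon and Mertikopoulos (2017). The function $C\mu$ is that of Huber (1964).

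In Theorem 2, the choice of $C$ in terms of $M$ follows Shalev-Shwartz (2012, Sect. 3.3). Mohri and Rostamizadeh (2013) give another short treatment of the Perceptron.

Our contribution is the arrangement (6)–(7), which writes all gains as areas over the common interval $[0,C]$ and adds them pointwise. We have not seen it used for this theorem.

## 7 Discussion

The complete proof of Theorem 3 consists of (3), (4), Lemma 1, (6) and (7). It quotes no result from SS or from convex analysis. It also explains the two formulas in the theorem: $\min\{\ell_t,C\}$ is where the guaranteed ascent ends, and $C\mu(\ell_t)$ is the area collected up to that point.

The simplification has limits. The saving over the original proof is substantial, but the saving over the potential argument is modest, since both proofs telescope a potential and use the same curvature bound. For Theorem 1 taken alone, our proof is the textbook proof of weak duality written out directly. It is shorter than the proof in SS, but we claim no advance over that standard argument. We likewise claim no novelty for the proof of Theorem 2. Our claim of a simpler proof than those previously known concerns Theorem 3.

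## References

Buchbinder, N., & Naor, J. (2009). The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science*, *3*(2–3), 93–263.

Chen, K., & Orabona, F. (2023). Generalized implicit follow-the-regularized-leader. In *International conference on machine learning*. arXiv:2306.00201.

Grove, A. J., Littlestone, N., & Schuurmans, D. (2001). General convergence results for linear discriminant updates. *Machine Learning*, *43*(3), 173–210.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, *35*(1), 73–101.

Kakade, S. M., Shalev-Shwartz, S., & Tewari, A. (2012). Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, *13*, 1865–1890. arXiv:0910.0610.

Karampatziakis, N., & Langford, J. (2011). Online importance weight aware updates. In *Conference on uncertainty in artificial intelligence*.

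Kwon, J., & Mertikopoulos, P. (2017). A continuous-time approach to online optimization. *Journal of Dynamics and Games*, *4*(2), 125–148. arXiv:1401.6956.

McMahan, H. B. (2017). A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, *18*. arXiv:1403.3465.

Milgrom, P., & Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica*, *70*(2), 583–601.

Mohri, M., & Rostamizadeh, A. (2013). Perceptron mistake bounds. arXiv:1305.0208.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proceedings of the symposium on the mathematical theory of automata* (Vol. XII, pp. 615–622).

Orabona, F., Crammer, K., & Cesa-Bianchi, N. (2015). A generalized online mirror descent with applications to classification and regression. *Machine Learning*, *99*(3), 411–435. arXiv:1304.2994.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, *4*(2), 107–194.

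Shalev-Shwartz, S., & Singer, Y. (2006). Convex repeated games and Fenchel duality. In *Advances in neural information processing systems* (Vol. 19, pp. 1265–1272).

Shalev-Shwartz, S., & Singer, Y. (2007). A primal-dual perspective of online learning algorithms. *Machine Learning*, *69*, 115–142.
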